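\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\tA}{\widetilde A}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\pei}{$\mathrm{I}^3$}

\title{\bf How much must be hidden from the analyst?\\ A logarithmic threshold for interactive identification\\ of individual treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a randomized experiment must be hidden from an analyst who explores the data to find individuals affected by treatment, if the false discovery rate (FDR) is to be controlled whatever she does? Masking procedures hide of order $n$ treatment assignments among $n$ subjects. We show that the critical amount of hidden information is of order $\log n$. Suppose assignments are independent, with known propensities bounded away from zero and one. Show one analyst all the data, with a few assignments secretly flipped, and ask her for a ranked list. Counting flips along the list controls FDR in finite samples. Our main theorem is that this protocol can simulate every adaptive, cross-fitted assignment-masking procedure with $o(n/\log n)$ folds and a fixed smaller level. On every dataset, with high probability, it makes as many discoveries up to an arbitrarily small fraction of $n$, and the expected number of flips need not grow with $n$. No model is assumed, but the simulating strategy need not be computationally efficient. We also prove a lower bound for all interactive protocols that begin by showing the outcomes. For fair-coin assignment, masking can be matched with vanishing loss if and only if the hidden information is allowed to grow faster than $\log n$.
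\end{abstract}

\section{Introduction}
Interactive testing lets a human use the data to steer a test without invalidating it. Duan, Wasserman and Ramdas \cite{duan} used this idea to identify individuals with a treatment effect. In their \pei{} algorithm, the analyst sees covariates and outcomes, but she learns a subject's treatment assignment only by giving up that subject as a possible discovery. Their main algorithm, Crossfit-\pei, splits the sample and analyzes each half with the other half revealed. Each half is tested at level $\alpha/2$, and the two runs must not communicate. A single person therefore cannot perform both runs.

This paper asks how much of this secrecy is necessary. We find that the analyst can be given the correct assignments of all but a handful of subjects, provided that she does not know which handful. With this view, one analyst can do essentially as well as any team of masked analysts, and no protocol can do so while hiding information of smaller order.

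\subsection{An illustrative example}\label{sec:example}
Consider a trial with a binary outcome, run at many sites of $k$ subjects each. At a few sites everyone responds to treatment, so outcomes coincide with assignments. Elsewhere the treatment does nothing. If responsive sites are rare enough, almost all $k$ assignments are needed to recognize one. By the time a masked analyst has recognized a site, she has given up almost all of its subjects.

Suppose instead that we show her every assignment, after flipping a few at random. She lists the sites where assignments and outcomes agree perfectly. If most of these agreements were coincidences, her list would contain flipped subjects at about the rate at which we planted them. If it contains far fewer, most agreements are real. In Proposition~\ref{prop:sites}, the power of masking with $K$ folds is $O(K/k)$, while the power of this audit tends to one.

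\subsection{Problem setup}\label{sec:setup}
Subject $i\in[n]$ has covariates $X_i$, potential outcomes $Y_i^T,Y_i^C$, an assignment $A_i\in\{0,1\}$, and an observed outcome $Y_i=A_iY_i^T+(1-A_i)Y_i^C$. We condition on covariates throughout and write $W=(X_i,Y_i)_{i=1}^n$. The null subjects are $\cH=\{i:Y_i^T=Y_i^C\}$. We make two assumptions.
\begin{enumerate}
\item[(i)] Given $W$ and $(A_i)_{i\notin\cH}$, the assignments $(A_i)_{i\in\cH}$ are independent, and $A_i=a$ with known probability $\pi_i(a)$.
\item[(ii)] The odds $\omega_i(a):=\pi_i(a)/\pi_i(1-a)$ are at most $\Gamma$ for all $i$ and $a$.
\end{enumerate}
Assumption (i) holds in a Bernoulli experiment with fixed potential outcomes and propensities $\pi_i(1)$. For a reported set $\cR$, the FDR is $\E[|\cR\cap\cH|/\max\{|\cR|,1\}]$.

In an \emph{interactive protocol}, a computer holding $(W,A)$ first shows the analyst $W$ and a \emph{view} $V$, which is any randomized function of the data. The two then exchange arbitrary messages, and the computer reports $\cR$. The protocol is \emph{valid} at level $\alpha$ if its FDR is at most $\alpha$ for all fixed potential outcomes and all strategies of the analyst. As in \cite{duan}, this allows her arbitrary prior knowledge. The \emph{hidden information} of the protocol is
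\[
H_n:=\sup H(A\mid W,V),
\]
where $H$ is Shannon entropy and the supremum is over distributions of the potential outcomes. Logarithms are natural. With fair-coin assignment, \pei{} has $H_n=n\log2$.

\subsection{Related work}
Masking was introduced for multiple testing in \cite{adapt,star}, building on the knockoff filter \cite{bc}. It was later applied to knockoff signs \cite{ren} and to treatment assignments \cite{duan,bet}. Conformal selection \cite{jin} gives a non-interactive approach to individual effects.

The device of flipping labels is not new. It is randomized response \cite{warner} and the Bernoulli case of data fission \cite{fission}. Physicists call the planting of fake signals \emph{salting} \cite{baxter}, a name we borrow, and Echenique and He \cite{bait} study noise as bait for $p$-hackers. The closest procedure is RESET \cite{reset}, which disguises a random subset of negative labels as positive (half of them in its implementation), allows any learning algorithm, and applies Selective SeqStep+. BONuS \cite{bonus} and AdaDetect \cite{adadetect} mix null observations with the real ones. Our algorithm is a two-sided relative of RESET that accommodates unequal propensities, and its FDR proof is the standard one.

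On power, Chakraborty, Lee and Katsevich \cite{clk} study a multivariate normal means model. They find that relatively few synthetic nulls bring a given learning procedure close to its unmasked power, whereas sample splitting does not. Our contributions are a simulation theorem that holds for every masking strategy on every dataset, and a lower bound over all protocols. We know of no earlier result of either kind. The proofs use two known information-theoretic ideas: conditioning on a random set of coordinates decorrelates the others \cite{montanari,rt}, and the area theorem for erasure channels \cite{area}.

\subsection{An overview of our results}
Section~\ref{sec:alg} describes the salted procedure and its FDR control. Section~\ref{sec:power} contains the simulation theorem. Section~\ref{sec:lower} gives the lower bound and the resulting threshold. Section~\ref{sec:summary} discusses limitations, and all proofs are in the appendix.

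\section{A salted algorithm with FDR control}\label{sec:alg}
Fix $\varepsilon\in(0,1/(4\Gamma)]$ and let $m=\varepsilon n$. Given the data, draw independent flip indicators with
\begin{equation}\label{eq:flip}
\PP(Z_i=1\mid W,A)=f_i(A_i),\qquad f_i(a):=\frac{\varepsilon\,\{\pi_i(1-a)-\varepsilon\}}{(1-2\varepsilon)\,\pi_i(a)}.
\end{equation}
The displayed assignment is $\tA_i=A_i\oplus Z_i$, and $\cZ=\{i:Z_i=1\}$ is the set of flipped subjects. For a fair coin, $f_i\equiv\varepsilon$. In general, \eqref{eq:flip} ensures that a null subject's displayed assignment is wrong with probability exactly $\varepsilon$, whichever value is displayed. We will use the bounds
\begin{equation}\label{eq:fbound}
f_i(a)\le(1+4\varepsilon)\,\varepsilon\,\omega_i(1-a)\le2\Gamma\varepsilon\le1/2.
\end{equation}

\begin{algorithm}[h]
\caption{The salted procedure.}\label{alg}
\begin{algorithmic}
\STATE 1. The computer draws $Z$ and shows $(W,\tA)$ to the analyst.
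\STATE 2. The analyst explores these data in any way and returns an ordered list of distinct subjects.
\STATE 3. The computer finds the longest prefix $\cC$ of the list such that
\[
\widehat{\mathrm{FDR}}(\cC):=\frac{1-\varepsilon}{\varepsilon}\cdot\frac{1+|\cC\cap\cZ|}{\max\{|\cC\setminus\cZ|,1\}}\le\alpha .
\]
\STATE 4. It reports $\cR=\cC\setminus\cZ$, or $\cR=\emptyset$ if there is no such prefix.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fdr}
Under assumptions (i) and (ii), Algorithm~\ref{alg} has FDR at most $\alpha$ for every analyst. If $m\ge2$, its hidden information is at most $2\Gamma m\log n$.
\end{theorem}

\begin{remark}[Positive effects]\label{rem:pos}
With fixed potential outcomes, the algorithm also handles the null $Y_i^T\le Y_i^C$. Fix cutoffs $y_i$ in advance, show $B_i=\one\{Y_i>y_i\}$ in place of $Y_i$, and admit to the list only subjects with $\tA_i=B_i$. A reported subject then has $A_i=B_i$. If it also has $Y_i^T\le Y_i^C$, both of its potential outcomes lie on the same side of $y_i$. It is therefore a zero-effect null for the outcome $B_i$, and Theorem~\ref{thm:fdr} applies.
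\end{remark}

\section{Power analysis}\label{sec:power}

\subsection{Stable learning rules}
A natural strategy is to predict each assignment from the other displayed assignments, and to list the subjects whose display agrees with the prediction. The next result compares this list with the outcome of reference predictions, such as those the same learner would make from the true assignments.

\begin{proposition}\label{prop:stable}
Fix the data $(W,A)$ and reference sets $G_i^0\subseteq\{0,1\}$. Put
\[
\cR^0=\{i:A_i\in G_i^0\},\qquad r^0=|\cR^0|,\qquad v^0=\sum_i\omega_i(1-A_i)\one\{1-A_i\in G_i^0\}.
\]
Let $G_i\subseteq\{0,1\}$ be a function of $(\tA_j)_{j\ne i}$, let $\sigma=\E|\{i:G_i\neq G_i^0\}|$, and let $\cC=\{i:\tA_i\in G_i\}$. Then
\[
\E|(\cC\setminus\cZ)\triangle\cR^0|\le\sigma+2\Gamma\varepsilon r^0,\qquad
\E\Big(\frac{|\cC\cap\cZ|}{\varepsilon}-v^0\Big)_+\le2\Gamma\sigma+4\varepsilon v^0+\sqrt{2v^0/\varepsilon}.
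\]
\end{proposition}

Suppose that $v^0\le\beta r^0$ for a fixed $\beta<\alpha$, that $\sigma=o(r^0)$, and that $\varepsilon\to0$ with $\varepsilon r^0\to\infty$. By Markov's inequality, the list $\cC$ then passes the audit with probability tending to one, and all but $o_{\PP}(r^0)$ members of $\cR^0$ are reported. This allows sparse effects, but it requires stability. A masked analyst need not be stable: one flipped assignment can change whom she unmasks next, and everything she does afterwards. We now remove the requirement.

\subsection{One analyst can simulate any masked team}
We define the competitors generously. A \emph{$(K,M)$-team} uses $W$ and a random seed to partition the subjects into folds $F_1,\dots,F_K$. Analyst $k$ is given $W$, the seed, all assignments outside $F_k$, and a \emph{hint}, which is an arbitrary function of the full data with at most $M$ values. She unmasks the subjects of $F_k$ one at a time, in any adaptive order. Before unmasking subject $i$, she may record a guess $g_i$ of $A_i$. Summing over all recorded guesses, let
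\[
r=\sum\one\{g_i=A_i\},\qquad v=\sum\omega_i(g_i)\one\{g_i\ne A_i\}.
\]
A \emph{masking procedure of level $\beta$} is a team that satisfies $v\le\beta r$ on every dataset and reports its $r$ correctly guessed subjects. We do not require it to control FDR.

The \pei{} algorithm is such a procedure, with $K=1$, $M=n+1$ and $\beta=\alpha$. Its hint is the initial number of positive estimated effects. The analyst unmasks without guessing until the stopping time, and then guesses each remaining assignment from the sign of its residual, if nonzero. Crossfit-\pei{} has $K=2$ and $\beta=\alpha/2$. If $A_i$ is read as a masked sign, the class also contains AdaPT \cite{adapt} and adaptive knockoffs \cite{ren}. It further contains many-fold cross-fitting with counts pooled over folds and no reduction of the level.

\begin{theorem}\label{thm:sim}
For all $\Gamma\ge1$ and $\eta\in(0,1)$ there are constants $m_0,c_0>0$ with the following property. Assume (ii) and
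\[
m\ge m_0,\qquad K(m\log n+\log M)\le c_0n .
\]
For every $(K,M)$-team and every value of its seed, there is a randomized rule turning $(W,\tA)$ into a list such that, for \emph{every} dataset $(W,A)$, with probability at least $1-\eta$ some prefix $\cC$ satisfies
\begin{equation}\label{eq:goal}
|\cC\setminus\cZ|\ge r-\eta n\qquad\text{and}\qquad\frac{1+|\cC\cap\cZ|}{\varepsilon}\le v+\eta n.
\end{equation}
The probability is over the flips and the rule's randomization. If the team is a masking procedure of level $\beta<\alpha$, then on this event Algorithm~\ref{alg} makes at least $r-2\eta n/(\alpha-\beta)$ discoveries.

If the team's guesses are confined to sets $\mathcal A_i\subseteq\{0,1\}$ determined by $W$, the list can be confined to subjects with $\tA_i\in\mathcal A_i$.
\end{theorem}

The constant $m_0$ does not depend on $n$ or on the team. For example, whatever two analysts do in Crossfit-\pei, one analyst can match their number of discoveries up to $4\eta n/\alpha$, at the same target FDR, after a single look at the data. The last sentence of the theorem covers the setting of Remark~\ref{rem:pos}.

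Here is the idea. By the minimax theorem, it suffices to succeed on average under an arbitrary law of $A$. We cut each fold into blocks that are much larger than the entropy of the flips, and whose assignments are nearly independent given everything outside the block. Near independence means that adaptive unmasking inside a block is useless, so the team cannot beat a ranking by conditional probabilities. The size of the blocks forces these probabilities to be insensitive to the flips. Thus every team, however unstable, is matched by a stable rule.

\subsection{The reverse simulation fails}
Return to Section~\ref{sec:example}, with fair-coin assignment and $\alpha\le1/4$. Let each site be responsive independently with probability $\rho$, where $\rho/(1-\rho)=2^{1-k}/\alpha$. At a responsive site, $(Y_i^T,Y_i^C)=(1,0)$. Elsewhere the values $Y_i^T=Y_i^C$ are independent fair bits. Power is the expected fraction of responders that are reported.

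\begin{proposition}\label{prop:sites}
Fix $K$ and $k\ge d_0:=\lceil\log_2(4/\alpha)\rceil$, and let $n\to\infty$. Every masking procedure of level $\alpha$ with $K$ folds and $\log M=o(n)$ has power at most $3Kd_0/k+o(1)$. If $\varepsilon\to0$ and $m\to\infty$, Algorithm~\ref{alg} with the list of Section~\ref{sec:example} has power tending to one.
\end{proposition}

\section{How much must be hidden}\label{sec:lower}
In this section assignments are fair coins. We consider an analyst who has good prior knowledge about some subjects. In the \emph{tip model} with parameters $\rho$ and $\beta$, there are no covariates, and each subject is independently
\begin{itemize}
\item null and untipped, with probability $1-2\rho$;
\item non-null and untipped, with probability $\rho$;
\item tipped, with probability $\rho$, in which case it is null with probability $2\beta/(1+\beta)$.
\end{itemize}
For a null subject, $Y_i^T=Y_i^C$ is a fair bit. For a non-null subject, $(Y_i^T,Y_i^C)$ is $(1,0)$ or $(0,1)$ with equal probability. A tip is the true sign of the effect for a non-null subject, and an independent fair sign for a null one. Only the analyst knows the tips.

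A tip and an outcome together suggest a guess of the assignment. These guesses have $r/n\to\rho/(1+\beta)$ and $v/r\to\beta$. So for $\beta<\alpha$, masking makes of order $n$ discoveries with probability tending to one.

\begin{theorem}\label{thm:lower}
Fix $0\le\beta<\alpha<1$ and $0<\rho\le(1-\alpha)/8$. Consider any sequence of interactive protocols valid at level $\alpha$. Suppose that in the tip model, an analyst whose prior knowledge consists of the tips achieves $\liminf_n\PP(|\cR|\ge cn)\ge\gamma$ for some $c>0$.
\begin{enumerate}
\item[(a)] We have $\displaystyle\liminf_n\frac{H_n}{\log n}\ge\frac\rho2\Big(\gamma-\frac{\alpha}{1-4\rho}\Big)$.
\item[(b)] If $\beta=(1-\tau)\alpha$ and $\gamma=1-\tau$, where $0<\tau\le(1-\alpha)/14$, then $\displaystyle\liminf_n\frac{H_n}{\log n}\ge\frac{\rho(1-\alpha)^2}{450\,\alpha\tau}$.
\end{enumerate}
\end{theorem}

Reporting everyone with probability $\alpha$ is always valid. Part (a) says that for small $\rho$, a protocol with $H_n=o(\log n)$ makes of order $n$ discoveries hardly more often than this, even when the tips are perfect. Part (b) says that $H_n=O(\log n)$ still entails a loss.

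Call a sequence of valid protocols \emph{lossless} if the following holds for all fixed $K$, $\beta<\alpha$ and $\eta>0$, once $n$ is large. For each masking procedure of level $\beta$ with $K$ folds and $M\le n^2$, some analyst achieves $\PP(|\cR|\ge r-\eta n)\ge1-\eta$ on every dataset.

\begin{corollary}\label{cor}
Let assignments be fair coins, and let $h_n\ge0$. A lossless sequence of protocols with $H_n\le h_n$ exists if and only if $h_n/\log n\to\infty$.
\end{corollary}

\section{Summary}\label{sec:summary}
Interactive identification of individual effects does not require the analyst to work without the treatment assignments. Slightly more than logarithmically many hidden bits let one analyst match any assignment-masking team of smaller level, with finite-sample FDR control, and logarithmically many do not.

Theorem~\ref{thm:sim} has several limitations. It is an existence statement with very large constants; the practical recipe is Proposition~\ref{prop:stable}, which we have not evaluated numerically. It compares numbers of discoveries and does not claim that the same subjects are found. Its error $\eta n$ makes it informative when a constant fraction of subjects can be discovered. Finally, it does not cover procedures that progressively unmask outcomes, such as MaY-\pei{} \cite{duan}, or unknown propensities.

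\appendix
\section{Proof of error control}
\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Let $\widetilde\pi_i(a)=(\pi_i(a)-\varepsilon)/(1-2\varepsilon)$. These are probabilities, and $\pi_i(a)=(1-\varepsilon)\widetilde\pi_i(a)+\varepsilon\widetilde\pi_i(1-a)$. Condition on $W$ and on the assignments and flips of the non-nulls. The null pairs $(\tA_i,Z_i)$ are then independent, and \eqref{eq:flip} gives
\[
\PP(\tA_i=a,Z_i=1)=\varepsilon\widetilde\pi_i(a),\qquad\PP(\tA_i=a,Z_i=0)=(1-\varepsilon)\widetilde\pi_i(a).
\]
After conditioning also on $\tA$ and the list, the null flips are therefore i.i.d.\ Bernoulli$(\varepsilon)$.

The rest is the argument of \cite{bc}. Delete subjects from the end of the list, revealing their flips. Let $N_t$ be the number of nulls remaining after $t$ deletions, and $S_t$ the number of these that are flipped. Include $S_t$ in the filtration. The remaining null flips are exchangeable, so when a null is deleted, $\Lambda_t=(1+N_t)/(1+S_t)$ has next value with conditional mean
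\[
\one\{S_t>0\}+\frac{N_t-S_t}{1+S_t}\le\Lambda_t .
\]
Thus $\Lambda_t$ is a supermartingale, and $\E\Lambda_0=\{1-(1-\varepsilon)^{N_0+1}\}/\varepsilon\le1/\varepsilon$. The first time $\hat t$ at which the audit passes or the list is empty is a stopping time. Hence
\[
\mathrm{FDR}\le\frac{\alpha\varepsilon}{1-\varepsilon}\,\E\frac{N_{\hat t}-S_{\hat t}}{1+S_{\hat t}}=\frac{\alpha\varepsilon}{1-\varepsilon}(\E\Lambda_{\hat t}-1)\le\alpha.
\]
Finally, let $h$ be the binary entropy function. For any law of the data, \eqref{eq:fbound} and $h(x)\le x\log(e/x)$ give
\begin{equation}\label{eq:entropy}
H(A\mid W,\tA)\le\sum_iH(Z_i)\le n\,h(2\Gamma\varepsilon)\le2\Gamma m\log n .\qedhere
\end{equation}
\end{proof}

\section{Proof of power analysis}
\subsection{Proof of Proposition~\ref{prop:stable}}
The symmetric difference is contained in $\{i:G_i\ne G_i^0\}\cup(\cR^0\cap\cZ)$, which gives the first bound. For the second,
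\[
|\cC\cap\cZ|\le\sum_iZ_i\one\{G_i\ne G_i^0\}+\sum_iZ_i\one\{1-A_i\in G_i^0\}.
\]
Since $Z_i$ is independent of $G_i$, the first sum has mean at most $2\Gamma\varepsilon\sigma$. The second is a sum of independent Bernoulli variables. By \eqref{eq:fbound}, its mean is at most $(1+4\varepsilon)\varepsilon v^0$, so its variance is at most $2\varepsilon v^0$. Dividing by $\varepsilon$ finishes the proof. \qed

\subsection{Preliminaries to the proof of Theorem~\ref{thm:sim}}
Let $A$ have an arbitrary law $\mu$ on $\{0,1\}^n$. For $T\subseteq[n]$, write $T^c=[n]\setminus T$ and define the conditional total correlation
\[
\TC(T)=\sum_{i\in T}H(A_i\mid A_{T^c})-H(A_T\mid A_{T^c}).
\]

\begin{lemma}\label{lem:blocks}
For integers $k_0\ge1$ and $L\ge2$, every $F\subseteq[n]$ contains disjoint blocks $T$, each of size at least $k_0$, which cover all but at most $k_0L^L$ of its elements and satisfy $\sum_T\TC(T)\le2|F|/L$.
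\end{lemma}
\begin{proof}
If $|F|<k_0L^L$, take no blocks. Otherwise, let $i_1,i_2,\dots$ be a uniformly random ordering of $F$, and let $e_j$ be the average over orderings of $H(A_{i_1}\mid A_{\{i_1,\dots,i_j\}^c})$. The sequence $e_j$ is nondecreasing and lies in $[0,1]$. By the chain rule and exchangeability, a uniformly random $k$-subset of $F$ has average total correlation $\sum_{j\le k}(e_k-e_j)$.

Some $k\in\{k_0L,k_0L^2,\dots,k_0L^L\}$ satisfies $e_k-e_{k/L}\le1/L$. For this $k$, the terms with $j\le k/L$ contribute at most $k/L$, and so do the remaining terms. Cut the ordering into $\lfloor|F|/k\rfloor$ blocks of size $k$. The average of $\sum_T\TC(T)$ is at most $2|F|/L$, so some ordering attains this bound.
\end{proof}

\begin{lemma}\label{lem:adapt}
For $i\in T$, let $p_i(a)=\PP(A_i=a\mid A_{T^c})$. Consider at most $M'$ strategies. Each sees $A_{T^c}$, unmasks $T$ in an adaptive order, and chooses a function $\psi_i:\{0,1\}\to[0,\Gamma]$ before unmasking $i$. Let $D$ be the maximum over these strategies of
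\[
\Big|\sum_{i\in T}\Big\{\psi_i(A_i)-\sum_ap_i(a)\psi_i(a)\Big\}\Big|.
\]
Then $\E D\le\Gamma\sqrt{|T|\{\TC(T)+\log(2M')\}/2}$.
\end{lemma}
\begin{proof}
Let $\mu'$ give $A_{T^c}$ the same law as $\mu$ does, and make the $A_i$, $i\in T$, conditionally independent with laws $p_i$. Then $\mathrm{KL}(\mu\|\mu')=\TC(T)$. Under $\mu'$, each strategy's sum is a martingale whose increments have conditional range at most $\Gamma$. Hoeffding's lemma gives $\E_{\mu'}e^{sD}\le2M'e^{s^2\Gamma^2|T|/8}$ for $s>0$. Apply the inequality $s\E_\mu D\le\mathrm{KL}(\mu\|\mu')+\log\E_{\mu'}e^{sD}$ and optimize over $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
Fix $W$ and the seed. Extend each analyst's strategy arbitrarily to assignments that are inconsistent with her hint. In Steps 1--4, $A$ has an arbitrary law $\mu$, and $Z$ is drawn by \eqref{eq:flip}. The symbol $\kappa$ denotes constants depending only on $\Gamma$.

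Let $1/\delta\ge4$ and $L\ge2$ be integers, to be chosen in terms of $\Gamma$ and $\eta$. Put
\[
B=2\Gamma m\log n,\qquad M'=M\delta^{-3},\qquad k_0=\lceil L\{B+\log(2M')\}\rceil .
\]
Apply Lemma~\ref{lem:blocks} to every fold. There are at most $n/k_0$ blocks, and their total correlations sum to at most $2n/L$. If $c_0$ is small enough in terms of $\Gamma,\delta,L$, then at most $Kk_0L^L\le\delta n$ subjects are uncovered. By Cauchy--Schwarz, the bounds of Lemma~\ref{lem:adapt} sum over all blocks to at most $2\Gamma n/\sqrt L$.

Call $(i,g)$ a \emph{pair} if $i$ is covered and $g\in\mathcal A_i$, where $\mathcal A_i=\{0,1\}$ if guesses are unrestricted. With $p_i$ defined by the block containing $i$, put
\[
c_i(g)=\omega_i(g)p_i(1-g),\qquad w_i(g)=c_i(g)+p_i(g)\in[1/\Gamma,\Gamma],\qquad u_i(g)=c_i(g)/w_i(g).
\]
As a function of $p_i(g)$, the score $u_i(g)$ has derivative $-\omega_i(g)/w_i(g)^2$. Since $w_i(g)\ge\min\{1,\omega_i(g)\}$, it is $\Gamma$-Lipschitz.

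\paragraph{Step 1: adaptivity does not help the team.}
Let $x_i(g)$ indicate that the team guesses $g$ for subject $i$. Summing over pairs, put $\bar r=\sum x_i(g)p_i(g)$ and $\bar v=\sum x_i(g)c_i(g)$. For a fixed hint, an analyst's run restricted to a block of her fold is a strategy as in Lemma~\ref{lem:adapt}. Apply that lemma with $\psi_i(a)=\one\{a=g_i\}$, and again with $\psi_i(a)=\omega_i(g_i)\one\{a\ne g_i\}$, taking $\psi_i=0$ when there is no guess. This gives
\begin{equation}\label{eq:team}
\E(r-\bar r)_+\le\delta n+2\Gamma n/\sqrt L,\qquad\E(\bar v-v)_+\le2\Gamma n/\sqrt L .
\end{equation}

\paragraph{Step 2: a threshold rule does as well.}
Let $\xi_i$ be i.i.d.\ uniform on $(0,1)$ and independent of $(A,Z)$. Put $\phi_t(u)=\PP(u+\delta^2\xi_1<t)$ and, summing over pairs,
\[
P(t)=\sum p_i(g)\phi_t(u_i(g)),\qquad Q(t)=\sum c_i(g)\phi_t(u_i(g)).
\]
Let $t^*$ be the largest point of the grid $\{0,\delta^3,2\delta^3,\dots,1-\delta\}$ with $P(t^*)\le\bar r$. It exists because $P(0)=0$, and it is a function of $A$. We claim that
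\begin{equation}\label{eq:np}
P(t^*)\ge\bar r-2\Gamma\delta n,\qquad Q(t^*)\le\bar v+2\Gamma\delta n.
\end{equation}
If $t^*<1-\delta$, the first inequality holds because $P$ is $(n/\delta^2)$-Lipschitz. If $t^*=1-\delta$, it holds because a pair with $\phi_{t^*}(u_i(g))<1$ has $u_i(g)>1-2\delta$, and hence $p_i(g)<2\Gamma\delta$.

For the second inequality, note that $(\phi_t(u)-x)(u-t)\le\delta^2$ for every $x\in[0,1]$, since $\phi_t(u)=0$ for $u\ge t$ and $\phi_t(u)=1$ for $u\le t-\delta^2$. Take $u=u_i(g)$ and $x=x_i(g)$, multiply by $w_i(g)$, and sum over pairs to get
\[
(1-t)\{Q(t)-\bar v\}\le t\{P(t)-\bar r\}+2\Gamma\delta^2n .
\]
At $t=t^*$ we have $P(t^*)\le\bar r$ and $1-t^*\ge\delta$, which proves \eqref{eq:np}.

Define $G_i^0=\{g\in\mathcal A_i:u_i(g)+\delta^2\xi_i<t^*\}$, with $G_i^0=\emptyset$ for uncovered $i$, and let $r^0,v^0$ be as in Proposition~\ref{prop:stable}. Given $A$, each of $r^0,v^0$ has standard deviation at most $\Gamma\sqrt n$. Their conditional means have the form $\sum_i\psi_i(A_i)$, with respectively
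\[
\psi_i(a)=\phi_{t^*}(u_i(a))\one\{a\in\mathcal A_i\},\qquad
\psi_i(a)=\omega_i(1-a)\phi_{t^*}(u_i(1-a))\one\{1-a\in\mathcal A_i\}.
\]
The corresponding sums $\sum_i\sum_ap_i(a)\psi_i(a)$ are $P(t^*)$ and $Q(t^*)$. Apply Lemma~\ref{lem:adapt} with one strategy for each grid point. Together with \eqref{eq:team} and \eqref{eq:np}, this yields
\begin{equation}\label{eq:ref}
\E(r-r^0)_++\E(v^0-v)_+\le\kappa n(\delta+L^{-1/2}+n^{-1/2}).
\end{equation}

\paragraph{Step 3: the scores survive the flips.}
For $i$ in a block $T$, let $J_i=T^c\cup\{j\in T:j<i\}$. Let $p_i'$ and $\widetilde p_i$ be the conditional laws of $A_i$ given $A_{J_i}$ and given $\tA_{J_i}$, respectively. The chain rule gives $\sum_{i\in T}\E\,\mathrm{KL}(p_i'\|p_i)=\TC(T)$. Also, $A_i$ is independent of $\tA_{J_i}$ given $A_{J_i}$, and $A_i=\tA_i\oplus Z_i$. Therefore
\begin{align*}
\sum_{i\in T}\E\,\mathrm{KL}(p_i'\|\widetilde p_i)&=\sum_{i\in T}\{H(A_i\mid\tA_{J_i})-H(A_i\mid A_{J_i})\}\\
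&\le\sum_{i\in T}H(Z_i)+H(\tA_T\mid\tA_{T^c})-H(A_T\mid A_{T^c})\le2B.
\end{align*}
The last inequality uses \eqref{eq:entropy} and $H(\tA_T\mid\tA_{T^c})\le H(Z)+H(A_T\mid A_{T^c},Z)$. Summed over blocks, each of the two divergence sums is at most $2n/L$. Pinsker's inequality and Cauchy--Schwarz now give
\begin{equation}\label{eq:close}
\sum_i\E|\widetilde p_i(1)-p_i(1)|\le2n/\sqrt L .
\end{equation}

\paragraph{Step 4: the list.}
Define $\widetilde u_i$ from $\widetilde p_i$ as $u_i$ was defined from $p_i$. The analyst lists the covered subjects with $\tA_i\in\mathcal A_i$ in increasing order of $\widetilde u_i(\tA_i)+\delta^2\xi_i$. This does not require knowing $t^*$. Let
\[
G_i=\{g\in\mathcal A_i:\widetilde u_i(g)+\delta^2\xi_i<t^*\},
\]
with $G_i=\emptyset$ for uncovered $i$. Then $\cC=\{i:\tA_i\in G_i\}$ is a prefix of her list. Since $\xi_i$ is uniform and independent of $(A,Z)$, \eqref{eq:close} implies
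\[
\E|\{i:G_i\ne G_i^0\}|\le\delta^{-2}\sum_{(i,g)}\E|\widetilde u_i(g)-u_i(g)|\le4\Gamma n/(\delta^2\sqrt L).
\]
Given $(A,\xi)$, the sets $G_i^0$ are fixed, and $G_i$ depends only on $(\tA_j)_{j\ne i}$. Apply Proposition~\ref{prop:stable} conditionally, using $r^0\le n$, $v^0\le\Gamma n$ and $1/\varepsilon=n/m$. With \eqref{eq:ref}, we obtain
\[
\E\big(r-|\cC\setminus\cZ|\big)_++\E\Big(\frac{1+|\cC\cap\cZ|}{\varepsilon}-v\Big)_+\le\kappa n\big(\delta+\delta^{-2}L^{-1/2}+m^{-1/2}+\varepsilon\big).
\]
Take $m_0\ge3$, so that $\log n\ge1$ and $\varepsilon\le c_0$. Choose $\delta$, then $L$, then $m_0$ and $c_0$, so that the right side is at most $\eta^2n$. By Markov's inequality, \eqref{eq:goal} holds with probability at least $1-\eta$ when $A\sim\mu$.

\paragraph{Step 5: from every law to every dataset.}
Consider the finite zero-sum game in which one player chooses $A\in\{0,1\}^n$ and the other chooses a map from displays to lists. The payoff is the probability, over the flips, that some prefix satisfies \eqref{eq:goal}. We have shown that every mixed strategy $\mu$ admits a response with payoff at least $1-\eta$. By von Neumann's minimax theorem, one randomized map has payoff at least $1-\eta$ against every $A$.

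Finally, suppose that $v\le\beta r$. If $r<2\eta n/(\alpha-\beta)$, the claim about discoveries is trivial. Otherwise \eqref{eq:goal} gives
\[
\alpha|\cC\setminus\cZ|\ge\beta r+\eta n\ge(1+|\cC\cap\cZ|)/\varepsilon.
\]
So $\cC$ passes the audit, and $|\cR|\ge r-\eta n$. \qed

\subsection{Proof of Proposition~\ref{prop:sites}}
Call a subject concordant if $A_i=Y_i$. The concordance indicators are independent of $W$ and independent across sites. They all equal one at a responsive site and are fair bits elsewhere. The number of responders is $n\rho+o_{\PP}(n)$, and the number of fully concordant sites is $N=(1+\alpha/2)n\rho/k+o_{\PP}(n)$.

Fix an analyst and a hint. Score $+1$ for a right guess and $-2$ for a wrong one. For a site, let $d$ be the number of subjects still masked, and let $\theta$ be the conditional probability that the site is fully concordant. If its unmasked subjects are all concordant, the odds that the next one is concordant are $1+2^{2-d}/\alpha$. Otherwise the odds are $1$. So a guess has nonpositive expected score when $d>d_0$. In every case its expected score is at most the conditional probability that the site is responsive, which is at most $\theta$.

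Regard the subjects outside her fold as unmasked first, without guesses. Then her running score minus $\sum_{\text{sites}}(d_0-d)_+\theta$ is a supermartingale with bounded increments. It starts at zero and ends at her total score minus $d_0N$. Azuma's inequality and a union bound over hints and folds give $r-2v\le Kd_0N+o_{\PP}(n)$. Since $v\le r/4$, we get $r\le2Kd_0N+o_{\PP}(n)$, which proves the first claim.

For the second, use Proposition~\ref{prop:stable}. Let $G_i=\{Y_i\}$ if all other subjects at the site are displayed as concordant, and $G_i=\emptyset$ otherwise. Define $G_i^0$ in the same way from the true assignments. Then $\cR^0$ contains all responders, $r^0=kN$, and $\sigma\le k\varepsilon n$. Also, $v^0$ counts the sites with exactly one discordant subject, so $v^0=\alpha n\rho/2+o_{\PP}(n)$. The discussion following Proposition~\ref{prop:stable} now applies. \qed

\section{Proof of the lower bound}
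\subsection{Proof of Theorem~\ref{thm:lower}}
Put $b=2H_n/(\rho\log n)$. It suffices to work along a subsequence on which $b$ converges to a finite limit.

Encode the tips as guesses: $g_i=Y_i$ for a positive tip, $g_i=1-Y_i$ for a negative tip, and $g_i=*$ for no tip. Let $S$ be the set of untipped non-nulls. Let $\mathcal D$ consist of $A$, $Y$ and the computer's randomness. In the tip model, $(A_i,Y_i)$ is uniform on $\{0,1\}^2$, whatever the subject's type and whether or not its guess is right. Hence the types and the correctness of the guesses are independent of $\mathcal D$. Given $(\mathcal D,S)$, the guesses for $i\notin S$ are independent with laws $P_{A_i}$, where
\[
P_a(*)=\nu,\qquad P_a(a)=\frac{1-\nu}{1+\beta},\qquad P_a(1-a)=\frac{(1-\nu)\beta}{1+\beta},\qquad\nu:=\frac{1-2\rho}{1-\rho}.
\]
Note that $\nu^2\ge1-4\rho\ge(1+\alpha)/2$.

We construct a cheating analyst who knows the potential outcomes and the tips. Validity holds for each fixed table of potential outcomes and each strategy, so her FDR is at most $\alpha$.

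\paragraph{Step 1: she can recover almost all assignments.}
She knows $S$, and she deduces $A_S$ from the outcomes. Write $S=\{i:\xi_i<\rho\}$, with i.i.d.\ uniform $\xi_i$ independent of $\mathcal D$. Expand $H(A\mid Y,V)$ by the chain rule in increasing order of $\xi_i$. Keep only the terms with $\xi_i<\rho$, and enlarge the conditioning in each to $A_{S\setminus\{i\}}$. This gives
\[
H_n\ge\rho\sum_iH(A_i\mid Y,V,S\setminus\{i\},A_{S\setminus\{i\}})\ge\rho\sum_iH(A_i\mid Y,V,S,A_S).
\]
Let $\widehat A_i$ be a most likely value of $A_i$ given $(Y,V,S,A_S)$, and let $q_i\le1/2$ be its conditional error probability. Then $\E\sum_ih(q_i)\le H_n/\rho$. Define
\[
U=\{i:q_i>n^{-1/2}\},\qquad\Delta=\{i\notin U:\widehat A_i\ne A_i\}.
\]
The function $h$ is increasing on $[0,1/2]$ and satisfies $h(q)\ge q\log(1/q)$. Therefore
\begin{equation}\label{eq:errors}
\E|\Delta|\le b,\qquad\E|U|\le b\sqrt n .
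\end{equation}
She knows $U$. Both $U$ and $\Delta$ are functions of $(\mathcal D,S)$.

\paragraph{Step 2: forged tips are hard to detect.}
Fix $\delta\in(0,1]$. For each $i\notin S\cup U$, independently with probability $\delta$, she replaces $g_i$ by a draw from $P_{\widehat A_i}$. She then runs the given analyst's strategy with the resulting guesses.

Let $\PP$ and $\PP'$ be the laws of $\mathcal O=(\mathcal D,S,\text{guesses used},\text{strategy's seed})$ for the given analyst and for the cheater. In both cases $\cR$ is the same function of $\mathcal O$. Given $(\mathcal D,S)$, the two product laws of the guesses differ only on $\Delta$, where $P_a$ is replaced by $(1-\delta)P_a+\delta P_{1-a}$. For $\beta>0$, we have $\chi^2(P_{1-a}\|P_a)=(1-\nu)(1-\beta)^2/\beta\le1/\beta$. Using $\mathrm{KL}\le\chi^2$ and \eqref{eq:errors},
\begin{equation}\label{eq:dist}
\mathrm{TV}(\PP',\PP)\le b,\qquad\text{and}\qquad\mathrm{KL}(\PP'\|\PP)\le\delta^2b/\beta\quad\text{if }\beta>0.
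\end{equation}

\paragraph{Step 3: forged tips produce false discoveries.}
Let $\cR_*$ be the set of reported subjects for which the guess used is $*$, and define
\[
\mathcal E=\big\{|\cR|\ge cn,\ \ |\cR_*\setminus S|\ge\nu|\cR_*|-n^{2/3}\big\}.
\]
Under $\PP$, given $\mathcal D$, the guesses and the seed, the untipped subjects lie outside $S$ independently with probability $\nu$. Chebyshev's inequality gives $\PP(\mathcal E)\ge\gamma-o(1)$.

Now consider the cheater, condition on $\mathcal O$, and take $i\notin S\cup U\cup\Delta$. An original and a replacement guess have the same law, so the guess was replaced with conditional probability $\delta$. If it was replaced, the subject is null with probability at least $\nu$. If it was not, the subject is null with probability $\beta$ when the guess equals $A_i$, and with probability one otherwise.

Put $\lambda=(1-\delta)\beta+\delta\nu^2\le\nu^2$. Such a subject is thus null with conditional probability at least $\lambda$, and at least $\nu$ if its guess is $*$. Every subject in $S$ has guess $*$. So on $\mathcal E$, the conditional expected number of false discoveries is at least
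\[
\lambda|\cR\setminus\cR_*|+\nu|\cR_*\setminus S|-|U|-|\Delta|\ \ge\ \lambda|\cR|-n^{2/3}-|U|-|\Delta| .
\]
Dividing by $|\cR|\ge cn$ and using \eqref{eq:errors}, we conclude that
\begin{equation}\label{eq:key}
\alpha\ge\lambda\,\PP'(\mathcal E)-o(1).
\end{equation}

\paragraph{Step 4: conclusion.}
For (a), take $\delta=1$. Then $\lambda\ge1-4\rho$, and $\PP'(\mathcal E)\ge\gamma-b-o(1)$ by \eqref{eq:dist}. So \eqref{eq:key} gives $b\ge\gamma-\alpha/(1-4\rho)-o(1)$.

For (b), take $\delta=14\alpha\tau/(1-\alpha)\le1$. Since $\nu^2-\beta\ge(1-\alpha)/2$, we have $\lambda\ge(1+6\tau)\alpha$. As $\tau\le1/12$, \eqref{eq:key} gives $\PP'(\mathcal E^c)\ge4\tau-o(1)$. On the other hand,
\[
\Big(\sqrt{\PP'(\mathcal E^c)}-\sqrt{\PP(\mathcal E^c)}\Big)^2\le\int\big(\sqrt{d\PP'}-\sqrt{d\PP}\big)^2\le\mathrm{KL}(\PP'\|\PP),
\]
so $\PP'(\mathcal E^c)\le2\tau+2\delta^2b/\beta+o(1)$. It follows that
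\[
b\ge\frac{\tau\beta}{\delta^2}-o(1)=\frac{(1-\tau)(1-\alpha)^2}{196\,\alpha\tau}-o(1).
\]
Both parts follow from $H_n/\log n=\rho b/2$, using $1-\tau\ge13/14$ in (b). \qed

\subsection{Proof of Corollary~\ref{cor}}
Suppose that $h_n/\log n\to\infty$. For large $n$, run Algorithm~\ref{alg} with $m=\min\{h_n/(2\log n),\sqrt n\}$. For the finitely many other $n$, reveal everything and report nothing. Theorem~\ref{thm:fdr} gives validity and $H_n\le h_n$. Since $m\to\infty$ and $m\log n=o(n)$, Theorem~\ref{thm:sim} shows that the sequence is lossless.

Conversely, take a lossless sequence. Let $\rho=(1-\alpha)/8$, let $\tau>0$ be small, and fix $\beta=(1-\tau)\alpha<\beta'<\alpha$. For each vector of tips, consider the procedure that records the suggested guesses if they satisfy $v\le\beta'r$, and records none otherwise. This is a masking procedure of level $\beta'$ with $K=1$ and $M=2$. In the tip model it makes $\rho n/(1+\beta)+o_{\PP}(n)$ discoveries. By losslessness, some analyst who knows the tips satisfies the hypothesis of Theorem~\ref{thm:lower}(b). Letting $\tau\downarrow0$ gives $H_n/\log n\to\infty$. \qed

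\begin{thebibliography}{99}\small
\bibitem{duan} B. Duan, L. Wasserman and A. Ramdas. Interactive identification of individuals with positive treatment effect while controlling false discoveries. arXiv:2102.10778, 2021.
\bibitem{adapt} L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem{star} L. Lei, A. Ramdas and W. Fithian. A general interactive framework for false discovery rate control under structural constraints. \emph{Biometrika}, 2021.
\bibitem{bc} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 2015.
\bibitem{ren} Z. Ren and E. J. Cand\`es. Knockoffs with side information. \emph{Ann. Appl. Stat.}, 2023.
\bibitem{bet} B. Duan, A. Ramdas and L. Wasserman. Interactive rank testing by betting. \emph{CLeaR}, 2022.
\bibitem{jin} Y. Jin and E. J. Cand\`es. Model-free selective inference under covariate shift via weighted conformal $p$-values. arXiv:2307.09291, 2023.
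\bibitem{warner} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 1965.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{baxter} D. Baxter et al. Recommended conventions for reporting results from direct dark matter searches. arXiv:2105.00599, 2021.
\bibitem{bait} F. Echenique and K. He. Screening $p$-hackers: dissemination noise as bait. arXiv:2103.09164, 2021.
\bibitem{reset} J. Freestone, W. S. Noble and U. Keich. A semi-supervised framework for diverse multiple hypothesis testing scenarios. arXiv:2411.15771, 2024.
\bibitem{bonus} C.-Y. Yang, L. Lei, N. Ho and W. Fithian. BONuS: multiple multivariate testing with a data-adaptive test statistic. Preprint, 2021.
\bibitem{adadetect} A. Marandon, L. Lei, D. Mary and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.}, 2024.
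\bibitem{clk} A. Chakraborty, J. Lee and E. Katsevich. Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764, 2026.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{area} A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory}, 2004.
\end{thebibliography}
\end{document}
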